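# Quadratic Majorants and the Relative Flatness Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petzka, Kamp, Adilova, Sminchisescu and Boley bounded the generalization gap in terms of relative flatness at the rate $n^{-2/(4+m)}$, where $n$ is the sample size and $m$ the feature dimension. Their proof uses Haar averages over feature perturbations and the asymptotics of variable-bandwidth kernel density estimation. We give a short proof that uses neither. We cut the feature space into cells, majorize the loss on each cell by a quadratic polynomial, and apply the Cauchy–Schwarz inequality in the finite-dimensional space of quadratics. The resulting inequality holds for every sample size and has explicit constants and remainders. It implies the relative flatness bound, even with the flatness term deleted.

## 1 Introduction

Flat minima of the training loss have long been thought to generalize well [9], but the usual measures of flatness can be changed by rescaling a network without changing its function [6]. Petzka et al. [17] introduced *relative flatness*, which is invariant under layer-wise rescaling, and proved a generalization bound in which it appears. This bound has since motivated work on regularization, grokking and convolutional networks [1, 8, 20]. We show that it has an elementary proof.

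Consider a model $f(x,\mathbf w)=g(\mathbf w\phi(x))$ with features $\phi(x)\in\mathbb R^m$ and weights $\mathbf w\in\mathbb R^{d\times m}$. Both $g$ and the loss $\ell\ge0$ are twice differentiable. Let $S=\{(x_i,y_i)\}_{i=1}^n$ be an iid sample and put $z_i=\phi(x_i)$. We write $P$ for the law of the features, $p$ for its density, $\Omega=\{p>0\}$, and $P_n$ for the empirical measure of the $z_i$. As in [17], the label is a function $y(z)$ of the features, and the loss at the trained weights $\omega$,
$$h(z)=\ell(g(\omega z),y(z)),\qquad z\in\Omega,$$
is at most $L$. With $Ph=\int h\,dP$, the generalization gap and the relative flatness are
$$\mathcal E_{gen}=(P-P_n)h,\qquad \kappa^\phi_{Tr}(\omega)=\sum_{s,s'=1}^d\langle\omega_s,\omega_{s'}\rangle\,\mathrm{Tr}(H_{s,s'}).$$
Here $\omega_s$ is the $s$-th row of $\omega$, and $H_{s,s'}$ is the block of the Hessian of the empirical risk $\mathcal E_{emp}$ belonging to rows $s$ and $s'$.

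The main theorem of [17] (Theorem 6 there, made precise as Theorem 11) concerns a local minimizer $\omega$ of $\mathcal E_{emp}$, a regular density $p$, and approximately locally constant labels. It states that with probability $1-\Delta$,
$$\mathcal E_{gen}\le n^{-\frac2{4+m}}\left(\frac{\kappa^\phi_{Tr}(\omega)}{2m}+C_1(p,L)+\frac{C_2(p,L)}{\sqrt\Delta}\right)+\text{higher-order terms}.\tag{1}$$
The original proof smooths the sample. It realizes radial kernels by random matrices, averages the Hessian over the orthogonal group, and imports bias and variance expansions for the resulting density estimator [10, 19].

We leave the sample alone and approximate the loss. If $h\le q\le h+\varepsilon$ on a set $Q$, then
$$(P-P_n)(h\mathbf 1_Q)\le(P-P_n)(q\mathbf 1_Q)+\varepsilon P_n(Q).\tag{2}$$
When $q$ is quadratic, the first term on the right involves only finitely many empirical moments. The second term is weighted by the *empirical* measure, so $\varepsilon$ has to be small only near training points. That is exactly where the label assumption and Taylor's theorem apply. Appendix A describes the origins of these ingredients.

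Three points are implicit in the statement of the theorem in [17], and we make them explicit.

- The feature map $\phi$ is fixed independently of $S$, since the density estimate in [17] needs the $z_i$ to be iid with law $P$. We allow $\omega$ and $g$ to depend on $S$ arbitrarily.
- The constant $C_2$ obtained in [17] contains the square root of the volume of the feature support, so it is finite only if that volume is. We cover every such case, and also many distributions of full support.
- The Taylor remainder at relative scale $\delta$ is written in [17] as $O(\delta^3)$, with an unspecified constant that is treated as bounded when $n$ grows. We keep it in the bound, as the average of the absolute Taylor remainders at the training points. Appendix C separately treats the reading in which these remainders may cancel.

**Contribution.** We give (i) a self-contained proof of (1) that needs no random matrices and no density estimation, and (ii) a finite-sample strengthening in which $C_1=0$ and the flatness term can be omitted.

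## 2 Quadratic Majorants

This section bounds the generalization gap for an arbitrary partition. A *quadratic* is a polynomial on $\mathbb R^m$ of degree at most two. The quadratics form a vector space of dimension $k=\binom{m+2}{2}$. All sets and functions are assumed measurable.

**Definition 1.** For $h:\Omega\to[0,L]$ and $Q\subseteq\Omega$, the *majorization error* is
$$\varepsilon_Q(h)=\inf\{\varepsilon\ge0:\ h\le q\le h+\varepsilon\text{ on }Q\text{ for some quadratic }q\}.$$

The constant $q=L$ shows that $\varepsilon_Q(h)\le L$. Hence nearly optimal majorants are bounded, even on cells where nothing is known about $h$.

**Proposition 2.** *Fix a countable partition $\mathcal Q$ of $\Omega\setminus\{0\}$ into bounded cells, and let $Q(z)$ be the cell containing $z$. With probability at least $1-\Delta$, every $h:\Omega\to[0,L]$ satisfies*
$$(P-P_n)h\le 2L\sqrt{\frac{k}{n\Delta}}\sum_{Q\in\mathcal Q}\sqrt{P(Q)}+\frac1n\sum_{i=1}^n\varepsilon_{Q(z_i)}(h).$$

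The event does not depend on $h$, so the proposition applies to a loss function chosen after seeing the sample.

## 3 Relative Partitions of the Feature Space

The label assumption of [17] concerns balls of radius $\delta\|z_i\|$ around the training points. We therefore use cells whose size is proportional to their distance from the origin. Put
$$U_j=\{z:2^j\le\|z\|<2^{j+1}\},\qquad\Theta(P)=\sum_{j\in\mathbb Z}\sqrt{P(U_j)}.$$

**Proposition 3.** *For $0<\delta\le1$ there is a countable partition $\mathcal Q$ of $\Omega\setminus\{0\}$ such that $\operatorname{diam}Q(z)\le\delta\|z\|$ for all $z$, and*
$$\sum_{Q\in\mathcal Q}\sqrt{P(Q)}\le3^m\delta^{-m/2}\,\Theta(P).$$

The distribution enters our constant only through $\Theta(P)$. By Markov's inequality, this number is finite whenever $\|z\|$ has one finite positive moment and one finite negative moment. Gaussian mixtures are an example. It is also finite under the assumptions of [17].

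**Proposition 4.** *Let $p$ be of class $C^2$, let $\nabla^2$ denote the Laplacian, and suppose that*
$$\alpha=\int\frac{p(z)}{\|z\|^m}\,dz,\qquad J=\int\left|\nabla^2\big(p(z)\|z\|^2\big)\right|dz,\qquad V=\operatorname{Vol}(\Omega)$$
*are finite. Then $\Theta(P)<\infty$.*

## 4 Flatness and Generalization

Let $B_i$ be the closed ball of radius $\delta\|z_i\|$ around $z_i$. Let $h_i(z)=\ell(g(\omega z),y_i)$ be the loss with the label frozen at $y_i$, and let $t_i$ be its second-order Taylor polynomial at $z_i$. The higher-order terms in (1) come from the *label error* and the *Taylor remainder*,
$$\eta(\delta)=\frac1n\sum_{i=1}^n\sup_{B_i\cap\Omega}|h-h_i|,\qquad\rho(\delta)=\frac1n\sum_{i=1}^n\sup_{B_i}|h_i-t_i|.$$
Approximately locally constant labels of order three [17, Definition 9] satisfy $\eta(\delta)\le C\delta^3$ by definition. When the $h_i$ have third derivatives, Taylor's theorem gives $\rho(\delta)\le K\delta^3$ with
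$$K=\frac1{6n}\sum_{i=1}^n\|z_i\|^3\sup_{B_i}\|D^3h_i\|.$$

**Theorem 5.** *Let $n\ge1$, $0<\delta\le1$ and $0<\Delta<1$, and put $C_2=2\cdot3^m\sqrt k\,L\,\Theta(P)$.*

*(i) With probability at least $1-\Delta$, simultaneously for all $g$ and $\omega$ with $h\le L$,*
$$\mathcal E_{gen}\le\frac{C_2}{\sqrt{n\delta^m\Delta}}+2\eta(\delta)+2\rho(\delta).$$

*(ii) Let $p$ be as in Proposition 4 and let $\delta=n^{-1/(4+m)}$. Then $C_2<\infty$. On the same event, if $\omega$ is a local minimizer of the empirical risk, $\eta(\delta)\le C\delta^3$ and $\rho(\delta)\le K\delta^3$, then*
$$\mathcal E_{gen}\le n^{-\frac2{4+m}}\left(\frac{\kappa^\phi_{Tr}(\omega)}{2m}+\frac{C_2}{\sqrt\Delta}\right)+2(C+K)\,n^{-\frac3{4+m}}.$$

Part (ii) is (1) with $C_1=0$. For part (i), we raise $t_i$ by a constant until it majorizes $h$ on the cell of $z_i$, and apply Propositions 2 and 3. Part (ii) then follows because relative flatness is nonnegative at a local minimum.

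## 5 Discussion and Conclusion

The rate in (1) comes from counting dimensions. Each shell $U_j$ has about $\delta^{-m}$ cells, each cell carries $k$ coefficients, and $\sqrt{\delta^{-m}/n}=\delta^2$ at the chosen scale. The Hessian belongs to the majorant, whose size is already controlled by $L$, so curvature is never charged to the bound.

If $\eta+\rho=O(\delta^3)$ also holds at the larger scale $\delta=n^{-1/(6+m)}$, Theorem 5(i) bounds the gap by $O(n^{-3/(6+m)})$ for fixed $\Delta$. This is of smaller order than the leading term of (1).

These observations do not contradict the correlations measured in [17]. The constant $K$ may be large at realistic sample sizes, and we do not claim that our $C_2$ is numerically smaller than the original one. Like the original argument, ours does not cover a feature map trained on the same sample.

## Organization of the Appendix

**A – Related Work** credits the ideas we use. **B – Proofs** proves Propositions 2–4 and Theorem 5. **C – Cancellation in the Taylor Remainder** treats a variant on which none of these results depends.

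## A Related Work

The closest earlier argument is the robustness bound of Xu and Mannor [21]. They fix a partition, compare the loss with a constant on each cell, and control the cell counts. Data-dependent and local refinements appear in [11, 16]. Proposition 2 follows this scheme with quadratics in place of constants. The change reduces the approximation error from order $\delta$, which is too large for (1), to order $\delta^3$.

Piecewise Taylor approximation is the classical tool for the metric entropy of smooth functions [13]. Rates for empirical measures tested against such functions are proved in [3, 12, 18]. Those results require global smoothness, whereas $h$ may be discontinuous and is controlled only on average near the sample. Inequality (2) is the polynomial sandwiching argument familiar from pseudorandomness and testable learning [4, 7]. Dyadic shells are a standard way to handle unbounded supports, as in [5].

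Among later work on flatness, Taleghani et al. [20] restate (1) for convolutional networks. Ma and Ying [14] and Miyagawa [15] derive different bounds by passing from flatness to input smoothness under covering assumptions. We know of no earlier proof of (1) by polynomial majorants.

## B Proofs

### B.1 Proof of Proposition 2

Almost surely every $z_i$ lies in a cell of positive probability, so we discard the other cells. Fix a remaining cell $Q$. It is bounded, and a nonzero polynomial vanishes only on a Lebesgue null set. Hence $q\mapsto q\mathbf 1_Q$ embeds the quadratics into $L^2(P)$. Choose an orthonormal basis $e_1,\dots,e_k$ of the image and set
$$X_Q=\Big(\sum_{a=1}^k\big((P-P_n)e_a\big)^2\Big)^{1/2}.$$
Then $\mathbb EX_Q^2=\frac1n\sum_a\operatorname{Var}_P(e_a)\le k/n$.

If $h\le q\le h+\varepsilon$ on $Q$, then $0\le q\le L+\varepsilon$ there. Expanding $q\mathbf 1_Q$ in the basis and applying Cauchy–Schwarz gives
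$$(P-P_n)(q\mathbf 1_Q)\le\|q\mathbf 1_Q\|_{L^2(P)}\,X_Q\le(L+\varepsilon)\sqrt{P(Q)}\,X_Q.$$
Insert this into (2), let $\varepsilon$ decrease to $\varepsilon_Q(h)\le L$, and sum over the cells:
$$(P-P_n)h\le2LX+\frac1n\sum_{i=1}^n\varepsilon_{Q(z_i)}(h),\qquad X=\sum_Q\sqrt{P(Q)}\,X_Q.$$
The variable $X$ does not depend on $h$. By the triangle inequality in $L^2$, we have $(\mathbb EX^2)^{1/2}\le\sqrt{k/n}\sum_Q\sqrt{P(Q)}$. Markov's inequality for $X^2$ finishes the proof. ∎

### B.2 Proof of Proposition 3

Choose a maximal set of points in $U_0$ with mutual distances greater than $\delta/2$. The balls of radius $\delta/4$ around them are disjoint and lie in a ball of radius $2+\delta/4$. So there are at most $(1+8/\delta)^m\le(9/\delta)^m$ points. Assign each point of $U_0$ to the first chosen point within distance $\delta/2$. This splits $U_0$ into cells of diameter at most $\delta$.

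For each $j$, scale these cells by $2^j$ and intersect them with $\Omega$. A cell containing $z\in U_j$ has diameter at most $\delta2^j\le\delta\|z\|$. By Cauchy–Schwarz,
$$\sum_{Q\subseteq U_j}\sqrt{P(Q)}\le(9/\delta)^{m/2}\sqrt{P(U_j)}.$$
Summing over $j$ gives the claim. ∎

### B.3 Proof of Proposition 4

It suffices to show that $P(U_j)$ decays geometrically in both directions. For $j<0$, Markov's inequality gives $P(U_j)\le\alpha2^{(j+1)m}$. If $\Omega$ is bounded, we are done.

In general, write $\langle u\rangle_{z,r}$ for the mean of a function $u$ over the ball of radius $r$ around $z$. If $u$ is $C^2$, the divergence theorem shows that its mean over the sphere of radius $\sigma$ around $z$ has $\sigma$-derivative $\frac\sigma m\langle\nabla^2u\rangle_{z,\sigma}$. A ball mean is an average of sphere means, so
$$|\langle u\rangle_{z,r}-u(z)|\le\frac1m\int_0^r\sigma\,\langle|\nabla^2u|\rangle_{z,\sigma}\,d\sigma.\tag{3}$$
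Take $u=\|z\|^2p$. For fixed $r$, the right side of (3) has integral $Jr^2/(2m)$ over $z$.

Now let $R=2^j\ge1$ and $r=\sqrt R$. For $z\in U_j$, we have $u\le9R^2p$ on the ball of radius $r$ around $z$. Thus $\langle u\rangle_{z,r}\le9R^2/(v_mr^m)$, where $v_m$ is the volume of the unit ball. Therefore
$$P(U_j)\le\frac1{R^2}\int_{U_j\cap\Omega}u\le\frac1{R^2}\left(\frac{9R^2V}{v_mr^m}+\frac{Jr^2}{2m}\right)=\frac{9V}{v_m}\,2^{-jm/2}+\frac J{2m}\,2^{-j}.\qquad∎$$

### B.4 Proof of Theorem 5

(i) Use the partition of Proposition 3, so that $Q(z_i)\subseteq B_i\cap\Omega$. Put $r_i=\sup_{B_i\cap\Omega}|h-t_i|$. On $Q(z_i)$ we have
$$h\le t_i+r_i\le h+2r_i.$$
Hence $\varepsilon_{Q(z_i)}(h)\le2r_i$. The average of the $r_i$ is at most $\eta(\delta)+\rho(\delta)$, so Propositions 2 and 3 give the stated bound.

(ii) Proposition 4 gives $C_2<\infty$, and the choice of $\delta$ gives $(n\delta^m)^{-1/2}=\delta^2$. It remains to see that the flatness term is nonnegative. For $A\in\mathbb R^{m\times m}$ put $F(A)=\mathcal E_{emp}(\omega+\omega A)$. By the chain rule,
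$$\sum_{a,b=1}^m\frac{\partial^2F}{\partial A_{ab}^2}(0)=\sum_{a,b}\sum_{s,s'}\omega_{sa}\,\omega_{s'a}\,(H_{s,s'})_{bb}=\kappa^\phi_{Tr}(\omega).\tag{4}$$
Each term on the left is nonnegative because $F$ has a local minimum at $0$. ∎

## C Cancellation in the Taylor Remainder

Since $F(A)=\frac1n\sum_ih_i(z_i+Az_i)$, the unspecified remainder in [17] can also be read as the Taylor remainder of $F$,
$$\bar\rho(\delta)=\sup_{\|A\|\le\delta}\Big|\frac1n\sum_{i=1}^n(h_i-t_i)(z_i+Az_i)\Big|\le\rho(\delta),$$
where $\|A\|$ is the operator norm. This quantity allows cancellation between training points, which majorants do not detect. For completeness we prove (1) with this remainder too. Here the decomposition and the random matrix are those of [17], and we replace only the density estimation asymptotics by direct estimates.

**Theorem 6.** *Let $p$ be as in Proposition 4 and let $0<\delta\le\frac12$. With probability at least $1-\Delta$, simultaneously for all $g$ and $\omega$ with $h\le L$,*
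$$\mathcal E_{gen}\le\frac{\delta^2\kappa^\phi_{Tr}(\omega)}{2(m+2)}+\frac{2LJ}m\,\delta^2+L\sqrt{\frac{\alpha V}{v_mn\delta^m\Delta}}+\eta(\delta)+\bar\rho(\delta).$$

At a local minimum and for $n\ge2^{4+m}$, the choice $\delta=n^{-1/(4+m)}$ gives (1).

*Proof.* Extend $h$ by zero outside $\Omega$, put $T_\sigma G(z)=\langle G\rangle_{z,\sigma\|z\|}$, and write
$$\mathcal E_{gen}=P_n(T_\delta h-h)+(P-P_n)T_\delta h+P(h-T_\delta h).$$

*First term.* Let $A=\delta rO$, where $O$ is a uniformly random orthogonal matrix and $r$ is independent with density $mr^{m-1}$ on $[0,1]$. Then $z_i+Az_i$ is uniform on $B_i$. By invariance under sign changes and permutations of rows and columns, the entries of $A$ are centered and uncorrelated, with variance $\delta^2\,\mathbb Er^2/m=\delta^2/(m+2)$. Using $h_i\ge0$ outside $\Omega$, and then (4),
$$P_n(T_\delta h-h)\le\eta(\delta)+\mathbb E_AF(A)-F(0)\le\eta(\delta)+\frac{\delta^2\kappa^\phi_{Tr}(\omega)}{2(m+2)}+\bar\rho(\delta).$$

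*Second term.* Let $\hat p=\frac1n\sum_i\mathbf 1_{B_i}/\operatorname{Vol}(B_i)$. The term equals $\int_\Omega h\,(\mathbb E\hat p-\hat p)$, which is at most $L\sqrt V\,\|\hat p-\mathbb E\hat p\|_2$. By independence,
$$\mathbb E\|\hat p-\mathbb E\hat p\|_2^2\le\frac1n\,\mathbb E\frac1{\operatorname{Vol}(B_1)}=\frac\alpha{v_mn\delta^m}.$$
Markov's inequality gives the square-root term of the theorem.

*Third term.* Put $z^*=z/\|z\|^2$ and $G^*(z)=G(z^*)$. The measure $d\nu=\|z\|^{-m}dz$ is invariant under this inversion. With respect to $\nu$, the operator $T_\sigma$ has kernel
$$\tau(z,w)=\frac{\|w\|^m}{v_m\sigma^m\|z\|^m}\,\mathbf 1\{\|w-z\|\le\sigma\|z\|\}.$$
Since $\|z^*-w^*\|=\|z-w\|/(\|z\|\|w\|)$, we have $\tau(w^*,z^*)=\tau(z,w)$. Hence, for $G_1,G_2\ge0$,
$$\int G_1\,T_\sigma G_2\,d\nu=\int G_2^*\,T_\sigma(G_1^*)\,d\nu.\tag{5}$$

Let $u=\|z\|^2p$ and $b=(\|z\|^mp)^*=\|z\|^{2-m}u^*$. Kelvin's identity [2, Chapter 4] states that $\nabla^2(\|z\|^{2-m}u^*)=\|z\|^{-m-2}(\nabla^2u)^*$ away from the origin for every $C^2$ function $u$. Applying (5), then (3), then (5) again, we obtain
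$$\begin{aligned}
P(h-T_\delta h)&=\int h^*\,(b-T_\delta b)\,d\nu\\
&\le\frac Lm\int_0^\delta\sigma\int\|z\|^2\,T_\sigma|\nabla^2b|\,d\nu\,d\sigma\\
&=\frac Lm\int_0^\delta\sigma\int\|z\|^{m+2}\,|\nabla^2u|\;T_\sigma\big(\|\cdot\|^{-2}\big)\,d\nu\,d\sigma.
\end{aligned}$$
For $\sigma\le\frac12$ we have $T_\sigma(\|\cdot\|^{-2})(z)\le4\|z\|^{-2}$. The inner integral is therefore at most $4J$, and the third term is at most $2LJ\delta^2/m$. ∎
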